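# A Short Proof of the Optimality of the Dual Congestion Control Algorithm

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper is concerned with a theorem of Lavaei, Doyle and Low, by which the dual congestion controller minimizes a finite-horizon cost functional built from the link flows and the Lagrangian. The original proof is based on the Hamilton-Jacobi-Bellman equation. The theorem is derived here from a single inequality by completing a square, with no partial differential equation and no derivative of the utility functions. Zero link prices and price-dependent gains are both covered. The utilities are strictly concave and, as in the original theorem, it is understood that the closed loop has a solution and that the maxima appearing in the functional are attained. The argument also yields the exact excess cost of every other admissible input.**

## I. Introduction

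Internet congestion control is commonly modeled as a distributed method for maximizing the aggregate utility of the users [1], [2], [3]. In the dual algorithm, the links adjust their prices according to their excess flows, and each user picks the rate that is best at the current prices. The classical analysis describes the equilibrium of this process. Lavaei, Doyle and Low showed that its transient is optimal too, for an explicit cost functional [4, Theorem 1] (see also [5]). Their proof guesses the cost-to-go function and verifies the Hamilton-Jacobi-Bellman (HJB) equation.

Similar variational principles have long been known for gradient flows. De Giorgi's energy-dissipation principle [6], [7] characterizes such a flow by a functional that equals its squared residual. This computation is displayed in [8, Section 4] for a single-valued subdifferential, and it depends on the chain rule of Brezis [9, Lemme 3.3]. Chen, Georgiou and Pavon [10] give an optimal control formulation for unconstrained flows with a Lipschitz gradient, and a related principle for mirror descent appears in [11]. The dual algorithm has a further difficulty: its dynamics are discontinuous where a price vanishes.

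This paper gives a short, self-contained proof of the theorem of [4], under the same well-posedness conventions (see Section III). The key observation is that the *projected* excess flow can be inserted directly into the inequality that defines the maximum of the Lagrangian. This one inequality accounts for both the maximization and the zero prices, and the rest is the expansion of a square. The two techniques involved are borrowed. Completing the square is De Giorgi's idea, and differentiating a maximum at a point where it touches a lower bound is the argument behind the chain rule of [9] and the envelope theorem of Milgrom and Segal [12]. The contribution is the reduction of the theorem to these elementary steps. No result of the cited works is invoked in the proof.

Section II fixes the model, and Section III formulates the problem. The theorem and two consequences are presented in Section IV, followed by conclusions in Section V. The proof is given in full in the appendix.

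## II. Preliminaries

Let $\mathcal S$ and $\mathcal L$ be finite sets of sources and links. Source $r$ transmits at the rate $x_r$ over the links in $\mathcal L(r)$, and link $l$ has the capacity $c_l$ and the price $p_l\ge0$. Denote the routing matrix by $R$, so that $\mathbf y=R\mathbf x$ collects the link flows and $\mathbf q=R^T\mathbf p$ collects the route prices.

The utility $U_r$ of source $r$ is a strictly concave function on an interval $I_r$, such as $\Re$, $[0,\infty)$ or $(0,\infty)$. The Lagrangian is:

$$L(\mathbf x,\mathbf p):=\sum_{r\in\mathcal S}U_r(x_r)-\sum_{l\in\mathcal L}p_l(y_l-c_l)\tag{1}$$

Whenever the maximum over $\mathbf v\in\prod_r I_r$ is attained, define:

$$\tilde{\mathbf x}(\mathbf p):=\arg\max_{\mathbf v}L(\mathbf v,\mathbf p),\qquad \tilde{\mathbf y}(\mathbf p):=R\,\tilde{\mathbf x}(\mathbf p)\tag{2}$$

The entry $\tilde x_r$ is the unique maximizer of $U_r(v)-q_rv$, and so it equals $U_r'^{-1}(q_r)$ whenever the latter is defined. It is a non-increasing function of $q_r$. Indeed, if $v$ and $v'$ are the maximizers at the prices $q$ and $q'$, adding their optimality inequalities gives $(q-q')(v-v')\le0$.

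### A. Dual algorithm

For $z\in\Re$, let $(z)^+_p$ be $z$ if $p>0$ and $\max(z,0)$ if $p=0$. The prices evolve according to:

$$\dot p_l(t)=h_l(p_l(t))\,(y_l(t)-c_l)^+_{p_l(t)},\qquad l\in\mathcal L\tag{3}$$

where each gain $h_l$ is continuous and nonnegative. The dual controller is:

$$\mathbf x(t)=\tilde{\mathbf x}(\mathbf p(t))\tag{4}$$

which is the rule $x_r(t)=U_r'^{-1}(q_r(t))$ of [4]. That work also assumes that $U_r$ is increasing and twice differentiable, that $h_l$ is non-decreasing, and that $R$ has full row rank. None of these properties is used below.

## III. Motivation and problem formulation

Given $T>0$, the cost functional of [4] is:

$$
\begin{aligned}
J:={}&\frac12\int_0^T\sum_{l\in\mathcal L}\Big\{Y_l(y_l(t),p_l(t))+Y_l(\tilde y_l(\mathbf p(t)),p_l(t))\Big\}dt\\
&+\max_{\mathbf v}L(\mathbf v,\mathbf p(T))
\end{aligned}\tag{5}
$$

where:

$$Y_l(\alpha,p_l):=(\alpha-c_l)\,h_l(p_l)\,(\alpha-c_l)^+_{p_l}\tag{6}$$

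Call a pair $(\mathbf x(\cdot),\mathbf p(\cdot))$ on $[0,T]$ *admissible* if:

- The input $\mathbf x$ is measurable, and the state $\mathbf p$ is nonnegative, is absolutely continuous and satisfies (3) almost everywhere.
- The maximizer $\tilde{\mathbf x}(\mathbf p(t))$, to which (5) refers, exists for every $t\in[0,T]$.

The value $J=+\infty$ is allowed. A *closed-loop solution* is an admissible pair that satisfies (4). These conventions spell out what the theorem of [4] presupposes. Its proof takes the maximum of the Lagrangian to be attained, and the closed loop is treated there as well posed, with reference to [3].

The objective is to show that a closed-loop solution minimizes $J$. The HJB proof has four ingredients:

- The gradient of $\max_{\mathbf v}L(\mathbf v,\mathbf p)$ with respect to $\mathbf p$.
- The minimization of the Hamiltonian over $\mathbf x$. This step is left to the reader in [4]. It calls for a case analysis, because the Hamiltonian can be nonsmooth and nonconvex in $\mathbf x$ when a price is zero.
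- The substitution of the minimizer into the HJB equation.
- A verification theorem that applies to the discontinuous system (3).

The proof in this paper dispenses with all four by evaluating $J$ directly along an arbitrary admissible pair.

## IV. Optimal control for dual algorithm

### A. Simple illustrative example

Take one source and one link, with $U(x)=\log x$, $c=1$ and $h=1$. The price stays positive along every admissible pair, and $\tilde x(p)=1/p$. The maximum of the Lagrangian at time $t$ is $D(t)=p(t)-\log p(t)-1$, so that:

$$\dot D=-\Big(\frac1p-1\Big)(x-1)$$

Writing the terminal cost as $D(0)+\int_0^T\dot D\,dt$ supplies the cross term of a square:

$$
\begin{aligned}
J&=\frac12\int_0^T\Big\{(x-1)^2+\Big(\frac1p-1\Big)^2\Big\}dt+D(T)\\
&=D(0)+\frac12\int_0^T\Big(x-\frac1p\Big)^2dt
\end{aligned}
$$

Hence, the controller $x=1/p$ is optimal. It will be seen next that this identity persists in every network, even when prices reach zero.

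### B. General case

Along an admissible pair, define the actual and virtual projected excess flows:

$$a_l(t):=(y_l(t)-c_l)^+_{p_l(t)},\qquad b_l(t):=(\tilde y_l(\mathbf p(t))-c_l)^+_{p_l(t)}\tag{7}$$

*Theorem 1:* Let the utilities $U_r$ be strictly concave and the gains $h_l$ be continuous and nonnegative. For every $T>0$, each admissible pair satisfies:

$$J=\max_{\mathbf v}L(\mathbf v,\mathbf p(0))+\frac12\int_0^T\sum_{l\in\mathcal L}h_l(p_l(t))\big(a_l(t)-b_l(t)\big)^2dt\tag{8}$$

In particular, every closed-loop solution minimizes $J$ among all admissible pairs with the same initial price, and its cost is $\max_{\mathbf v}L(\mathbf v,\mathbf p(0))$.

The proof appears in the appendix. The last sentence of the theorem comprises Theorem 1 and Corollary 1 of [4]. The identity (8) gives more information: the loss incurred by any other input is the weighted squared distance between its projected excess flows and those the dual controller would produce at the same prices. This identifies all the minimizers.

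*Corollary 1:* Under the assumptions of Theorem 1, suppose that a closed-loop solution starts from $\mathbf p(0)$. An admissible pair with this initial price is optimal if and only if its prices obey the closed-loop equation:

$$\dot p_l(t)=h_l(p_l(t))\,b_l(t),\qquad l\in\mathcal L\tag{9}$$

for almost every $t$.

*Proof:* By Theorem 1, the pair is optimal exactly when the integral in (8) vanishes. This means that $h_la_l=h_lb_l$ almost everywhere for each $l$, which is (9) in view of (3). ■

Thus, the functional constrains the rates only through the price dynamics. For example, adding a vector in the null space of $R$ to an optimal input leaves the cost unchanged.

### C. Finite buffers

Buffer sizes are among the practical constraints that motivate [4]. If prices are viewed as queue lengths, a finite buffer confines $p_l$ to an interval $[0,B_l]$ with $B_l>0$. To model this, redefine $(z)^+_{p_l}$ as $\min(z,0)$ at $p_l=B_l$ in (3), (6) and (7), and require admissible prices to lie in these intervals.

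*Corollary 2:* Theorem 1 and Corollary 1 remain valid for the system with finite buffers.

*Proof:* The appendix uses only the following properties of the projection:

$$z\,(z)^+_p=\big((z)^+_p\big)^2,\qquad |(z)^+_p|\le|z|,\qquad \big((z)^+_p-z\big)(p'-p)\ge0$$

for all allowed prices $p$ and $p'$. At $p=B_l$, the first two hold because $(z)^+_p$ is either $z$ or $0$. The third holds because both factors are nonpositive. ■

## V. Conclusions

The optimality theorem of Lavaei, Doyle and Low for the dual algorithm follows from an exact identity: the cost of an admissible input is a constant, fixed by the initial prices, plus the integral of a sum of squares that the dual controller sets to zero. The identity is obtained from the definition of a maximum and one-variable calculus. It also describes all optimal inputs and carries over to finite buffers. The other theorems of [4], including those on the primal and primal/dual algorithms, are not addressed here.

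## Appendix

*Proof of Theorem 1:* Fix an admissible pair and let $D(t):=\max_{\mathbf v}L(\mathbf v,\mathbf p(t))$. For all $s,t\in[0,T]$, one can write:

$$
\begin{aligned}
D(s)&\ge L\big(\tilde{\mathbf x}(\mathbf p(t)),\mathbf p(s)\big)\\
&=D(t)-\sum_{l\in\mathcal L}\big(\tilde y_l(\mathbf p(t))-c_l\big)\big(p_l(s)-p_l(t)\big)\\
&\ge D(t)-\mathbf b(t)^T\big(\mathbf p(s)-\mathbf p(t)\big)
\end{aligned}\tag{10}
$$

The last step holds because $b_l(t)$ differs from $\tilde y_l(\mathbf p(t))-c_l$ only if $p_l(t)=0$, in which case it is larger and $p_l(s)-p_l(t)\ge0$.

Each $\tilde x_r$ is monotone in $q_r$, which attains its extremes on $[0,T]$, so $\|\mathbf b(t)\|$ is bounded by some constant $M$. Applying (10) with $s$ and $t$ in both orders gives $|D(s)-D(t)|\le M\|\mathbf p(s)-\mathbf p(t)\|$. Hence, $D$ is absolutely continuous.

By (10), the function $s\mapsto D(s)+\mathbf b(t)^T\mathbf p(s)$ has a minimum at $s=t$. Its derivative therefore vanishes there whenever $D$ and $\mathbf p$ are differentiable at $t\in(0,T)$. Together with (3), this yields:

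$$\dot D=-\mathbf b^T\dot{\mathbf p}=-\sum_{l\in\mathcal L}h_l(p_l)\,a_lb_l\qquad\text{almost everywhere}\tag{11}$$

Since $z\,(z)^+_p=\big((z)^+_p\big)^2$, the two $Y_l$ terms in (5) are $h_l(p_l)a_l^2$ and $h_l(p_l)b_l^2$. Substituting $D(T)=D(0)+\int_0^T\dot D\,dt$ for the terminal cost leads to:

$$J=D(0)+\frac12\int_0^T\sum_{l\in\mathcal L}h_l(p_l)\big(a_l^2+b_l^2-2a_lb_l\big)\,dt$$

which is (8). The integral is nonnegative for every admissible pair, and it is zero under the controller (4), for which $\mathbf a=\mathbf b$. ■
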